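\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\oT}{\overline{T}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\numberwithin{equation}{section}

\title{On Restart-Free Secant Updates and Optimal Dimension Dependence\\ for High-Order Regularization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularization methods of order $p$ that evaluate only the derivatives of orders $1$ to $p-1$ are studied for nonconvex problems in $n$ variables. Cartis, Jerad and Welzel proved that such methods reach an $(\epsilon_1,\epsilon_2)$ second-order stationary point in $\cO(n\max[\epsilon_1^{-(p+1)/p},\epsilon_2^{-(p+1)/(p-1)}])$ evaluations, provided that the $p$th-order tensor is rebuilt periodically and that the high-order derivatives obey global bounds. We remove both requirements. For $p\ge4$, the plain high-order PSB secant update, never restarted and with one evaluation per iteration, gives a bound with leading term
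$\cO(\max[n^{1/p}\epsilon_1^{-(p+1)/p},\,n^{2/(p-1)}\epsilon_2^{-(p+1)/(p-1)}])$.
No function value or problem constant is used. We then determine the best possible power of $n$. For $\epsilon_1=\epsilon$ and $\epsilon_2\asymp\epsilon^{(p-1)/p}$, a proximal finite difference variant needs $\cO(n+n^{2/p}\epsilon^{-(p+1)/p})$ evaluations, and for every even $p\ge4$ no deterministic method can lower the exponent $2/p$.
\end{abstract}

\section{Introduction}

The problem of interest is
\begin{equation}
\min_{x\in\R^n}f(x),
\end{equation}
for a possibly nonconvex $f$ whose $p$th derivative, $p\ge2$, is $L_p$-Lipschitz. A point is \emph{$(\epsilon_1,\epsilon_2)$-critical} if $\|\nabla f(x)\|\le\epsilon_1$ and $\nabla^2f(x)\succeq-\epsilon_2I$. Adaptive regularization with exact derivatives finds one in $\cO(\max[\epsilon_1^{-(p+1)/p},\epsilon_2^{-(p+1)/(p-1)}])$ iterations \cite{BGMST,CGT}, and the power of $\epsilon_1$ is optimal \cite{CDHS}. The two requirements have the same cost under the \emph{standard coupling}
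\begin{equation}\label{coupling}
\epsilon_1=\epsilon,\qquad \epsilon_2=L_p^{1/p}\epsilon^{(p-1)/p}.
\end{equation}
We are concerned with methods that never compute $\nabla^pf$. An \emph{evaluation} will mean the computation of $\nabla f,\dots,\nabla^{p-1}f$ at one point.

Welzel and Hauser \cite{WH} extended quasi-Newton formulas, including the Powell-symmetric-Broyden (PSB) update, to tensors. Cartis, Jerad and Welzel \cite[Theorem~3.1]{CJW} combined these with the objective-function-free (OFFO) mechanism of \cite{GJT}, and obtained the rates $\cO(k^{-p/(p+1)})$ for the gradient and $\cO(k^{-(p-1)/(p+1)})$ for the negative curvature. Their result has three limitations. It assumes that $\nabla^pf$ is bounded when $p\ge3$, and that the derivatives of orders $3$ to $p-1$ are bounded below along unit directions. It requires the tensor to be rebuilt every $m$ iterations, and gives the same rates if the secant updates are omitted. Finally, the resulting evaluation bound carries a factor $n$. An unrestarted PSB update performed well in the experiments of \cite{CJW}, where replacing the restarts is left open.

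Other works reduce the factor $n$. For general $p$, the best bound we know is that of Doikov and Grapiglia \cite{DG}, who reuse each finite difference tensor for $\Theta(n)$ steps and need $\cO(n+n^{1/p}\epsilon_1^{-(p+1)/p})$ evaluations. It concerns first-order points only. The lowest orders admit special techniques. For $p=2$, first-order points cost $\cO(n+n^{1/3}\epsilon_1^{-3/2})$ gradients \cite{CLLZ} (see also \cite{ABSZ,MP}), and a scaled PSB update with momentum achieves $\cO(n^{1/4}\epsilon_1^{-13/8})$ \cite{Mar}. For $p=3$, if the Hessian is also Lipschitz, He and Zhang \cite{HZ} recover the exact-derivative bound up to logarithms, with no dependence on $n$.

Our contributions are the following.
\begin{itemize}
\item We prove the rates of \cite[Theorem~3.1]{CJW} without any global bound on the derivatives (Theorem~\ref{main}). The tensors need only be accurate along the steps and on average. The algorithm remains OFFO and uses no problem constant. Unlike that of \cite{CJW}, it caps its steps and may reject them.
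\item We show that the PSB update has this accuracy \emph{without any restart} (Theorem~\ref{psbthm}). For $p\ge3$, secant information from the steps alone then yields the factor $n^{1/p}$ of \cite{DG}. For $p\ge4$ it also yields second-order points, with the factor $n^{2/(p-1)}$.
\item We give a variant with a proximal term that needs $\cO(n+n^{2/p}\epsilon^{-(p+1)/p})$ evaluations under \eqref{coupling} (Theorem~\ref{upper}).
\item We prove that the exponent $2/p$ is optimal among deterministic methods for every even $p\ge4$ (Theorem~\ref{lower}). Second-order points are therefore more expensive than first-order ones when $\nabla^pf$ is unavailable, even under \eqref{coupling}.
\end{itemize}
To our knowledge, these are the first evaluation bounds for second-order points whose leading term is sublinear in $n$ when $p\ge4$. For $p\le3$ we do not improve on the dimension dependence of \cite{CLLZ,HZ}.

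\paragraph*{Concepts and notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the operator norm it induces on tensors. For a symmetric $p$-tensor $T$, we write $T[v]^r$ for its contraction with $r$ copies of a vector $v$, and $T[P]^p$ for the tensor $(v_1,\dots,v_p)\mapsto T[Pv_1,\dots,Pv_p]$ when $P$ is a matrix. The criticality measures of a function $g$ are
\[
\chi_1(g,x)\eqdef\|\nabla g(x)\|,\qquad \chi_2(g,x)\eqdef\max[0,-\lambda_{\min}(\nabla^2g(x))],
\]
and $\chi_j(x)\eqdef\chi_j(f,x)$. Each $\chi_j$ is a $1$-Lipschitz function of the $j$th derivative.

Secant errors will be measured in the seminorm
\begin{equation}
\|T\|_\diamond\eqdef\sup\Big\{\sum_i\|T[v_i]^2\|\;:\;\sum_iv_iv_i^\top\preceq I\Big\},
\end{equation}
the supremum being over finite families in $\R^n$. It serves the same purpose as the Frobenius norm in \cite{BDM} and the trace potential in \cite{WFO}. It is useful here because a projection decreases it by the error itself, and not by its square.

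\begin{lemma}\label{pinch}
For every symmetric $p$-tensor $T$, $\|T\|_\diamond\le n\|T\|$. If $P$ is an orthogonal projector and $u,v$ are unit vectors in its kernel, then
\begin{equation}\label{pincheq}
\|T[P]^p\|_\diamond+\|T[u,v]\|\le\|T\|_\diamond .
\end{equation}
\end{lemma}
\begin{proof}
Taking traces in $\sum_iv_iv_i^\top\preceq I$ gives $\sum_i\|v_i\|^2\le n$, and the first claim follows. Since $4T[u,v]=T[u+v]^2-T[u-v]^2$ and $\|u+v\|^2+\|u-v\|^2=4$, some unit vector $z\in\ker P$ satisfies $\|T[z]^2\|\ge\|T[u,v]\|$. If $\sum_iv_iv_i^\top\preceq I$, then
$zz^\top+\sum_i(Pv_i)(Pv_i)^\top\preceq(I-P)+P=I$. Hence
\[
\|T\|_\diamond\ge\|T[z]^2\|+\sum_i\|T[Pv_i]^2\|\ge\|T[u,v]\|+\sum_i\|(T[P]^p)[v_i]^2\|.
\]
Taking the supremum gives \eqref{pincheq}.
\end{proof}

Section~\ref{s-frame} introduces the framework and Section~\ref{s-analysis} establishes its rates. Section~\ref{s-updates} treats the restart-free and periodic updates. Section~\ref{s-dim} contains the matching bounds in $n$, and Section~\ref{s-concl} lists open questions.

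\section{A Regularization Framework with Tensors Accurate on Average}\label{s-frame}

\subsection{Description of the algorithm}

\begin{assumption}\label{a1}
$f\in C^p(\R^n)$ for some $p\ge2$.
\end{assumption}

Let $q\in\{1,2\}$ be the order of criticality sought. Until Section~\ref{s-periodic} we suppose that $q\le p-1$, so that $\chi_1,\dots,\chi_q$ can be computed from an evaluation. Given $x_k$ and a symmetric tensor $T_k$, the approximate Taylor polynomial is
\begin{equation}\label{taylor}
\oT_k(s)\eqdef f(x_k)+\sum_{i=1}^{p-1}\frac1{i!}\nabla^if(x_k)[s]^i+\frac1{p!}T_k[s]^p .
\end{equation}
Its constant term is never needed. Fix $\theta\ge1$. We call $s$ a \emph{$(\sigma,r)$-step} for a polynomial $g$ if
\begin{equation}\label{step1}
\|s\|\le r,\qquad g(s)+\frac{\sigma}{(p+1)!}\|s\|^{p+1}\le g(0),
\end{equation}
and, in case $\|s\|<r$,
\begin{equation}\label{step2}
\chi_j(g,s)\le\frac{\theta\sigma\|s\|^{p+1-j}}{(p+1-j)!}\qquad(1\le j\le q).
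\end{equation}
These are the step conditions of \cite{CJW}, except that the inner minimization stops once the step is long enough, a device also used in \cite{CGT}. A minimizer of the regularized polynomial over $\|s\|\le r$ is always a $(\sigma,r)$-step, because the $j$th derivative of the regularizer has norm $\sigma\|s\|^{p+1-j}/(p+1-j)!$ for $j=1,2$.

For a step $s_k$, let $z_k=x_k+s_k$, $u_k=s_k/\|s_k\|$ and
\begin{equation}\label{deltadef}
\wT_k\eqdef\int_0^1\nabla^pf(x_k+ts_k)\,dt,\qquad E_k\eqdef T_k-\wT_k,\qquad \delta_k\eqdef\|E_k[u_k]^{p-q}\|,
\end{equation}
with $\delta_k=0$ if $s_k=0$. The secant equation
\begin{equation}\label{secant}
\wT_k[s_k]=\nabla^{p-1}f(z_k)-\nabla^{p-1}f(x_k)
\end{equation}
shows that $\delta_k$ is the norm of a known vector ($q=1$) or matrix ($q=2$).

\begin{algorithm}[ht]
\caption{Regularization with a secant acceptance test (\texttt{ARp-avg})}\label{alg1}
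\begin{algorithmic}[1]
\Require $x_0$, a symmetric tensor $T_0$, $\nu_0=\mu_0>0$, $\theta\ge1$.
\For{$k=0,1,\dots$}
\State Set $\sigma_k=\nu_k+\mu_k$ and compute a $(\sigma_k,1)$-step $s_k$ for $\oT_k$.
\State Evaluate the derivatives at $z_k=x_k+s_k$ and compute $\delta_k$.
\If{$2(p+1)\delta_k\le\sigma_k\|s_k\|$} \Comment{successful iteration}
\State $x_{k+1}=z_k$, \quad $\nu_{k+1}=\nu_k(1+\|s_k\|^{p+1})$, \quad $\mu_{k+1}=2^{-\|s_k\|}\mu_k$.
\Else \Comment{unsuccessful iteration}
\State $x_{k+1}=x_k$, \quad $\nu_{k+1}=\nu_k$, \quad $\mu_{k+1}=2^{\|s_k\|}\mu_k$.
\EndIf
\State Choose a symmetric tensor $T_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg1}, the weight $\nu_k$ follows the OFFO rule of \cite{GJT,CJW}. The weight $\mu_k$ keeps the total length of the rejected steps comparable to that of the accepted ones. We denote by $\cS_K$ and $\cU_K$ the sets of successful and unsuccessful indices $k<K$. Our only requirement on the tensors is the following.

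\begin{condition}\label{cond}
There are $\kappa_0,\kappa_1\ge0$ such that, for every $K\ge1$,
\[
\sum_{k\in\cU_K}\delta_k\le\kappa_0+\kappa_1\sum_{k<K}\|s_k\|.
\]
\end{condition}

Like the Dennis--Mor\'e condition \cite{DM}, this constrains $T_k$ only along $s_k$. It also allows occasional large errors. The algorithm does not know $\kappa_0$ or $\kappa_1$.

\subsection{Model error bounds}

\begin{assumption}\label{a2}
$f(x_0)-\inf f\le\Delta<\infty$.
\end{assumption}
\begin{assumption}\label{a3}
There is $L_p>0$ with $\|\nabla^pf(x)-\nabla^pf(y)\|\le L_p\|x-y\|$ for all $x,y\in\R^n$.
\end{assumption}

Assumption~\ref{a3} implies that
\begin{equation}\label{avg}
\|\nabla^pf(x_k+ts_k)-\wT_k\|\le\tfrac12L_p\|s_k\|\qquad(0\le t\le1).
\end{equation}
The terms that govern criticality at $z_k$ are collected in
\[
\tau_k\eqdef\delta_k+(\sigma_k+L_p)\|s_k\|.
\]

\begin{lemma}\label{model}
Let Assumptions~\ref{a1} and \ref{a3} hold. If iteration $k$ is successful, then
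\begin{equation}\label{decr}
2(p+1)!\,\big(f(x_k)-f(x_{k+1})\big)\ge\big(\sigma_k-(p+1)L_p\big)\|s_k\|^{p+1}.
\end{equation}
At any iteration with $\|s_k\|<1$,
\begin{equation}\label{crit}
\chi_j(z_k)\le\theta\tau_k\|s_k\|^{p-j}\qquad(1\le j\le q).
\end{equation}
\end{lemma}
\begin{proof}
For $0\le j\le p-1$, Taylor's formula gives
\begin{equation}\label{rem}
\nabla^jf(z_k)-\nabla^j\oT_k(s_k)=\int_0^1\frac{(1-t)^{p-j-1}}{(p-j-1)!}\big(\nabla^pf(x_k+ts_k)-T_k\big)[s_k]^{p-j}\,dt .
\end{equation}
If $j\le q$, then by \eqref{deltadef} and \eqref{avg} the norm of the right-hand side is at most
\[
\big(\delta_k+\tfrac12L_p\|s_k\|\big)\|s_k\|^{p-j}/(p-j)!.
\]
For $j=0$, this bound, \eqref{step1} and the acceptance test give \eqref{decr}. For $j\ge1$, this bound and \eqref{step2} give \eqref{crit}.
\end{proof}

\section{Complexity Analysis of \texttt{ARp-avg}}\label{s-analysis}

The analysis involves the constants
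\begin{equation}\label{consts}
\begin{gathered}
\Gamma\eqdef2\nu_0+4(p+1)!\,\Delta+2(p+2)L_p\log_2\Big(2+\frac{2(p+2)L_p}{\nu_0}\Big),\\
M\eqdef\kappa_1+\Gamma,\qquad \ell\eqdef\frac{\kappa_0}M+\log_2\frac{4(2p+3)M}{\nu_0}.
\end{gathered}
\end{equation}
Note that $\max[\nu_0,L_p]\le\Gamma\le M$ and $\ell\ge1$. We begin with the successful steps.

\begin{lemma}\label{energy}
Let Assumptions~\ref{a1}--\ref{a3} hold. For every $K$,
\[
\nu_K\le\Gamma,\qquad \sum_{k\in\cS_K}(\sigma_k+L_p)\|s_k\|^{p+1}\le\Gamma,\qquad \sum_{k\in\cS_K}\|s_k\|^{p+1}\le\log_2\frac\Gamma{\nu_0}\le\ell .
\]
\end{lemma}
\begin{proof}
Let $X=\sum_{\cS_K}\|s_k\|^{p+1}$ and $Y=\nu_0+\sum_{\cS_K}(\sigma_k+L_p)\|s_k\|^{p+1}$. The update of $\nu_k$ and $\nu_k\le\sigma_k$ give $\nu_K\le Y$. Since $1+t\ge2^t$ on $[0,1]$, we also have $\nu_K\ge2^X\nu_0$. Set $b=2\nu_0+2(p+2)L_p$. Using $\log_2t\le t$,
\[
X\le\log_2(Y/\nu_0)\le\log_2(b/\nu_0)+Y/b .
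\]
Summing \eqref{decr} over $\cS_K$ now yields
\[
Y\le\nu_0+2(p+1)!\,\Delta+(p+2)L_pX\le\tfrac12\Gamma+\tfrac12Y.
\]
Thus $Y\le\Gamma$, which implies all three claims.
\end{proof}

No uniform bound on $\sigma_k$ is needed. The next lemma bounds its average, weighted by step length, together with the total length of the rejected steps.

\begin{lemma}\label{length}
Let Assumptions~\ref{a1}--\ref{a3} and Condition~\ref{cond} hold, and set $S_K\eqdef1+\kappa_0/M+\sum_{k<K}\|s_k\|$. Then
\begin{equation}\label{lengtheq}
\sum_{k<K}\tau_k\le(6p+14)MS_K\qquad\text{and}\qquad S_K\le2\ell+4\sum_{k\in\cS_K}\|s_k\|.
\end{equation}
\end{lemma}
\begin{proof}
Condition~\ref{cond} and the failure of the acceptance test give
\begin{equation}\label{usum}
\sum_{\cU_K}\delta_k\le MS_K,\qquad\sum_{\cU_K}\sigma_k\|s_k\|\le2(p+1)MS_K .
\end{equation}
On $[0,1]$ we have $2^t\le1+t$ and $2^{-t}\le1-t/2$. Therefore $\mu_{k+1}-\mu_k$ is at most $\sigma_k\|s_k\|$ on $\cU_K$ and at most $-\frac12\mu_k\|s_k\|$ on $\cS_K$. Summing, and using $\mu_0\le MS_K$,
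\begin{equation}\label{musum}
\mu_K+\tfrac12\sum_{\cS_K}\mu_k\|s_k\|\le(2p+3)MS_K .
\end{equation}
As $\nu_k\le M$, it follows that $\sum_{\cS_K}\sigma_k\|s_k\|\le(4p+7)MS_K$. The acceptance test then gives $\sum_{\cS_K}\delta_k\le3MS_K$. Adding these two bounds, \eqref{usum} and $L_p\sum_{k<K}\|s_k\|\le MS_K$ proves the first inequality.

From the update of $\mu_k$ and \eqref{musum},
\[
\sum_{\cU_K}\|s_k\|-\sum_{\cS_K}\|s_k\|=\log_2\frac{\mu_K}{\nu_0}\le\log_2\frac{2(2p+3)M}{\nu_0}+\frac{S_K}2 .
\]
Hence $S_K\le\ell+2\sum_{\cS_K}\|s_k\|+S_K/2$, which is the second inequality.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a3} and Condition~\ref{cond} hold. Set $\gamma=6(p+3)\theta$ and $C=130\,\theta\gamma^2$. For every integer $K\ge C(\ell^{p+1}M/\Gamma)^{1/p}$, there is $k<K$ such that
\begin{equation}\label{rate}
\chi_j(z_k)\le M^{\frac j{p+1}}\Big(\frac{C\Gamma}K\Big)^{\frac{p+1-j}{p+1}}\qquad\text{for all }1\le j\le q .
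\end{equation}
\end{theorem}
\begin{proof}
Let $\rho=(C\Gamma/(MK))^{1/(p+1)}$. The right-hand side of \eqref{rate} equals $M\rho^{p+1-j}$, and the hypothesis on $K$ gives $\rho\le1$ and $\ell/\rho\le K/C$. Suppose, for a contradiction, that for each $k<K$ there is $j\le q$ with
\begin{equation}\label{fail}
\chi_j(z_k)>M\rho^{p+1-j}.
\end{equation}

We first bound $S_K$ from below. If $\|s_k\|<\rho$, then \eqref{crit} applies, and with \eqref{fail} it gives $\theta\tau_k>M\rho$. So $\|s_k\|+\theta\tau_k/M\ge\rho$ for every $k<K$. Summing and using \eqref{lengtheq},
\begin{equation}\label{lowS}
K\rho\le\gamma S_K .
\end{equation}

We next bound the length of the successful steps. By Lemma~\ref{energy}, at most $\ell$ of them have length one. For any other $k\in\cS_K$, the acceptance test gives $\tau_k\le2(\sigma_k+L_p)\|s_k\|$. Then \eqref{crit} and \eqref{fail} imply, for some $j\in\{1,2\}$,
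\[
\Big(\frac{\|s_k\|}\rho\Big)^j\le b_k\eqdef\frac{2\theta(\sigma_k+L_p)\|s_k\|^{p+1}}{M\rho^{p+1}} .
\]
In either case $\|s_k\|/\rho\le1/(8\gamma)+8\gamma b_k$. Lemma~\ref{energy} gives $\sum_{\cS_K}b_k\le2\theta K/C$, and so
\[
\frac1\rho\sum_{\cS_K}\|s_k\|\le\frac\ell\rho+\frac K{8\gamma}+\frac{16\theta\gamma K}C .
\]
Combining this with \eqref{lowS} and \eqref{lengtheq}, we reach the contradiction
\[
K\le\frac{6\gamma\ell}\rho+\frac K2+\frac{64\theta\gamma^2K}C\le\Big(\frac12+\frac{6\gamma+64\theta\gamma^2}C\Big)K<K.\qedhere
\]
\end{proof}

For $q=2$, an $(\epsilon_1,\epsilon_2)$-critical trial point therefore appears within
\begin{equation}\label{iter}
\Big\lceil C\max\Big[(\ell^{p+1}M/\Gamma)^{\frac1p},\ \Gamma M^{\frac1p}\epsilon_1^{-\frac{p+1}p},\ \Gamma M^{\frac2{p-1}}\epsilon_2^{-\frac{p+1}{p-1}}\Big]\Big\rceil
\end{equation}
iterations. For $q=1$ the last term is dropped. The point can be recognized at no extra cost, since the derivatives are evaluated at every $z_k$.

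\section{Update Rules}\label{s-updates}

\subsection{The PSB update without restarts}

For $s\ne0$, let ${\rm PSB}(T;x,s)$ be the symmetric tensor $T^+$ nearest to $T$ in the Frobenius norm subject to $T^+[s]=\nabla^{p-1}f(x+s)-\nabla^{p-1}f(x)$. We set ${\rm PSB}(T;x,0)=T$. If $\wT$ is the average of $\nabla^pf$ over $[x,x+s]$ and $P$ is the orthogonal projector onto $s^\perp$, then \cite[Theorem~4.1]{WH}
\begin{equation}\label{psb}
T^+-\wT=(T-\wT)[P]^p .
\end{equation}
Indeed, $X\mapsto X[P]^p$ is the Frobenius-orthogonal projection of the symmetric tensors onto those with $X[s]=0$.

\begin{algorithm}[ht]
\caption{Restart-free PSB (\texttt{ARp-avg-PSB})}\label{alg2}
\begin{algorithmic}
\State Run Algorithm~\ref{alg1} from any symmetric $T_0$, such as $T_0=0$, with $T_{k+1}$ defined as follows.
\State Set $T_{k+1}={\rm PSB}(T_k;x_k,s_k)$.
\If{$q=p-1$ and iteration $k$ is unsuccessful}
\State Find a unit vector $v_k$ with $\|E_k[u_k,v_k]\|=\delta_k$, and let $d_k=v_k-(u_k^\top v_k)u_k$.
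\State If $d_k\neq0$, rescale it to length $\|s_k\|$ and replace $T_{k+1}$ by ${\rm PSB}(T_{k+1};x_k,d_k)$.
\EndIf
\end{algorithmic}
\end{algorithm}

The second update occurs only for $(p,q)=(2,1)$ and $(3,2)$. In these cases $v_k$ is, respectively, the direction of the known vector $E_k[u_k]$ or a dominant eigenvector of the known matrix $E_k[u_k]$. In all other cases Algorithm~\ref{alg2} uses nothing but the plain update along its own steps.

\begin{lemma}\label{psbcond}
Under Assumptions~\ref{a1} and \ref{a3}, Algorithm~\ref{alg2} satisfies Condition~\ref{cond} with $\kappa_0=n\|T_0-\nabla^pf(x_0)\|$ and $\kappa_1=2nL_p$.
\end{lemma}
\begin{proof}
Let $\Phi_k=\|T_k-\nabla^pf(x_k)\|_\diamond$, $a_k=\frac12nL_p\|s_k\|$ and $P_k=I-u_ku_k^\top$. Iterations with $s_k=0$ change nothing and may be ignored. By \eqref{avg} and Lemma~\ref{pinch}, $\|E_k\|_\diamond\le\Phi_k+a_k$.

Suppose that one update is made. Since $x_{k+1}$ is an endpoint of $[x_k,z_k]$, relations \eqref{avg}, \eqref{psb} and \eqref{pincheq} give
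\[
\Phi_{k+1}\le\|E_k[P_k]^p\|_\diamond+a_k\le\Phi_k-\|E_k[u_k]^2\|+2a_k .
\]
If the iteration is unsuccessful, then $p-q\ge2$ or $v_k=\pm u_k$, and in both cases $\|E_k[u_k]^2\|\ge\delta_k$.

Suppose that two updates are made. Let $\widehat T_k$ be the average of $\nabla^pf$ over $[x_k,x_k+d_k]$ and $Q_k$ the orthogonal projector onto $d_k^\perp$. Applying \eqref{psb} twice,
\[
T_{k+1}-\widehat T_k=E_k[P_kQ_k]^p+(\wT_k-\widehat T_k)[Q_k]^p .
\]
Here $P_kQ_k$ is an orthogonal projector whose kernel contains $u_k$ and $v_k$. Both $\wT_k$ and $\widehat T_k$ lie within $\frac12L_p\|s_k\|$ of $\nabla^pf(x_k)$, and $x_{k+1}=x_k$. Lemma~\ref{pinch} thus gives
\[
\Phi_{k+1}\le\|E_k\|_\diamond-\delta_k+3a_k\le\Phi_k-\delta_k+4a_k .
\]
Summing over $k<K$ and using $\Phi_K\ge0$ and $\Phi_0\le\kappa_0$ completes the proof.
\end{proof}

\begin{theorem}\label{psbthm}
Let Assumptions~\ref{a1}--\ref{a3} hold. Algorithm~\ref{alg2} produces a trial point with $\chi_j(z_k)\le\epsilon_j$ for $1\le j\le q$ within
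\[
\cO\Big(\max\Big[n^{\frac1p}\log^{\frac{p+1}p}(2n),\ \ n^{\frac1p}\epsilon_1^{-\frac{p+1}p},\ \ n^{\frac2{p-1}}\epsilon_2^{-\frac{p+1}{p-1}}\Big]\Big)
\]
evaluations, the last term being absent if $q=1$. Each iteration uses one evaluation if $q\le p-2$, and at most two if $q=p-1$. The hidden constant depends only on $p$, $\theta$, $\nu_0$, $L_p$, $\Delta$ and $\|T_0-\nabla^pf(x_0)\|$.
\end{theorem}
\begin{proof}
By Lemma~\ref{psbcond} and \eqref{consts}, $\Gamma$ does not depend on $n$, $M=2nL_p+\Gamma$ and $\ell=\cO(\log 2n)$. Substitute these in \eqref{iter}.
\end{proof}

The error of $T_0$ enters only through $\ell$, so it does not affect the terms involving $\epsilon_1$ and $\epsilon_2$.

\subsection{Periodically restarted updates}\label{s-periodic}

The lazy, finite difference, PSB and DFP rules of \cite{CJW} are analysed there under a condition that implies
\begin{equation}\label{old}
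\begin{aligned}
\|T_k-\nabla^pf(x_k)\|&\le\kappa_A\textstyle\sum_{i=1}^m\|s_{k-i}\|&&\text{if $m$ divides $k$},\\
\|T_k-\wT_{k-1}\|&\le\kappa_C\|T_{k-1}-\wT_{k-1}\|&&\text{otherwise},
\end{aligned}
\end{equation}
where $\kappa_C\ge1$ and $\|s_i\|=1$ for $i<0$. Our requirement is weaker.

\begin{lemma}\label{periodic}
Let Assumptions~\ref{a1} and \ref{a3} and \eqref{old} hold, and set $\kappa=\kappa_C^{m-1}\max[\kappa_A,L_p]$. Then $\sum_{k<K}\|E_k\|\le2m\kappa(2m+\sum_{k<K}\|s_k\|)$. In particular, Condition~\ref{cond} holds.
\end{lemma}
\begin{proof}
By \eqref{avg}, $\|E_k\|\le\kappa_A\sum_{i=1}^m\|s_{k-i}\|+\frac12L_p\|s_k\|$ if $m$ divides $k$. Otherwise $\|E_k\|\le\kappa_C\|E_{k-1}\|+\frac12L_p(\|s_{k-1}\|+\|s_k\|)$, since both segments contain $x_k$. Unrolling to the last restart gives $\|E_k\|\le\kappa\sum_{i=0}^{2m-1}\|s_{k-i}\|$. Now sum over $k$ and use $\delta_k\le\|E_k\|$.
\end{proof}

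Theorem~\ref{main} thus gives the rates of \cite[Theorem~3.1]{CJW} under \eqref{old}, without Assumptions~4 and~5 of that paper.

The curvature rate for $p=2$, excluded so far, also follows under \eqref{old}. Take $q=1$ in \eqref{deltadef} but impose \eqref{step2} for $j=1,2$. H\"older's inequality and Lemmas~\ref{energy}, \ref{length} and \ref{periodic} give $\sum_{k<K}(\|s_k\|+\tau_k+\|E_k\|)=\cO(K^{2/3})$. For some $k<K$, all three quantities are then $\cO(K^{-1/3})$. For large $K$ this step is shorter than one, so $\chi_1(z_k)\le\theta\tau_k\|s_k\|=\cO(K^{-2/3})$ and $\chi_2(z_k)\le\theta\tau_k+\|E_k\|=\cO(K^{-1/3})$.

\section{Optimal Dependence on the Dimension}\label{s-dim}

\subsection{A proximal finite difference variant}

The factor $n^{2/(p-1)}$ in Theorem~\ref{psbthm} arises because tensor errors are charged to the length of the path. The error of a frozen tensor depends only on the displacement, which may be much smaller. We therefore rebuild the tensor only when the iterate leaves a ball around an anchor $c$, as is done for Hessians in \cite{ABSZ}. We also add a proximal term centred at $c$, so that leaving the ball requires a large decrease in $f$. Proximal terms are used for a different purpose in \cite{HZ}.

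In this section $q=2$ and $p\ge2$. Define
\begin{equation}\label{omega}
\frac1\omega\eqdef\max\Big[(nL_p)^{\frac1p}\epsilon_1^{-\frac{p+1}p},\ \ (nL_p)^{\frac2p}\epsilon_1^{-\frac2p}\epsilon_2^{-1},\ \ (nL_p^2)^{\frac1{p-1}}\epsilon_2^{-\frac{p+1}{p-1}}\Big],
\end{equation}
\begin{equation}\label{params}
r\eqdef\max\Big[\frac\omega{\epsilon_1},\sqrt{\frac\omega{\epsilon_2}}\Big],\quad
R\eqdef\max\Big[\frac{n\omega}{\epsilon_1},\sqrt{\frac{n\omega}{\epsilon_2}}\Big],\quad
\lambda\eqdef\frac{n\omega}{R^2},\quad \sigma\eqdef\frac{4(p+1)\omega}{r^{p+1}} .
\end{equation}
Let $D(c)$ be the symmetrization of $\sum_{i=1}^nh^{-1}\big(\nabla^{p-1}f(c+he_i)-\nabla^{p-1}f(c)\big)\otimes e_i$, where $h=R/\sqrt n$ and $e_1,\dots,e_n$ are the coordinate vectors. Each difference quotient is within $\frac12L_ph$ of $\nabla^pf(c)[e_i]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{fd}
\|D(c)-\nabla^pf(c)\|\le\tfrac12L_pR .
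\end{equation}

\begin{algorithm}[ht]
\caption{Proximal finite difference variant (\texttt{ARp-prox})}\label{alg3}
\begin{algorithmic}[1]
\Require $x_0$, $\theta\ge1$ and the parameters \eqref{params}. Set $c=x_0$ and compute $D(c)$.
\For{$k=0,1,\dots$}
\State With $T_k=D(c)$, compute a $(\sigma,r)$-step $s_k$ for $g_k(s)=\oT_k(s)+\frac\lambda2\|x_k+s-c\|^2$.
\State Set $x_{k+1}=x_k+s_k$. If $\|s_k\|<r$, return $x_{k+1}$.
\State Evaluate the derivatives at $x_{k+1}$.
\State If $\|x_{k+1}-c\|>R$, set $c=x_{k+1}$ and compute $D(c)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Let Assumptions~\ref{a1}--\ref{a3} hold. After at most $n+1+(p!+2)\Delta/\omega$ evaluations, Algorithm~\ref{alg3} returns a $(17\theta\epsilon_1,17\theta\epsilon_2)$-critical point.
\end{theorem}
\begin{proof}
We first check that $L_pRr^p\le\omega$. There are three cases: $r=\omega/\epsilon_1$, which forces $R=nr$; $r=\sqrt{\omega/\epsilon_2}$ and $R=n\omega/\epsilon_1$; or $r=\sqrt{\omega/\epsilon_2}$ and $R=\sqrt n\,r$. In these cases the inequality says that $1/\omega$ is at least the first, second or third term of \eqref{omega}, respectively.

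Let $f_c(x)=f(x)+\frac\lambda2\|x-c\|^2$. At the start of each iteration $\|x_k-c\|\le R$. Since $r\le R$, the segment $[x_k,x_{k+1}]$ stays within $2R$ of $c$. By \eqref{fd}, $\|\nabla^pf-T_k\|\le3L_pR\le3\omega/r^p$ on this segment. From \eqref{rem}, or directly when $j=p=2$,
\begin{equation}\label{proxerr}
\|\nabla^jf_c(x_{k+1})-\nabla^jg_k(s_k)\|\le\frac{3\omega}{(p-j)!\,r^j}\qquad(j=0,1,2).
\end{equation}

If $\|s_k\|=r$, then \eqref{step1} and \eqref{proxerr} give $f_c(x_{k+1})\le f_c(x_k)-\omega/p!$. A change of anchor lowers $f_c(x_{k+1})$ by a further $\lambda R^2/2=n\omega/2$ at least. The quantity $f_c(x_k)$ starts at $f(x_0)$ and never falls below $\inf f$. There are thus at most $p!\,\Delta/\omega$ steps of length $r$, costing one evaluation each, and at most $2\Delta/(n\omega)$ changes of anchor, costing $n$ each. The initialization costs $n+1$.

At the final iteration $\|s_k\|<r$. Using \eqref{step2}, \eqref{proxerr}, $(p+1)/(p-1)!\le3$ and $\omega/r^j\le\epsilon_j$, we obtain $\chi_j(f_c,x_{k+1})\le(12\theta+3)\epsilon_j$ for $j=1,2$. Removing the proximal term changes the gradient by at most $2\lambda R\le2\epsilon_1$ and the Hessian by $\lambda\le\epsilon_2$. Hence $\chi_j(x_{k+1})\le17\theta\epsilon_j$.
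\end{proof}

Dividing the tolerances by $17\theta$ shows that an $(\epsilon_1,\epsilon_2)$-critical point costs $\cO(n+\Delta/\omega)$ evaluations. Under \eqref{coupling}, this is
\begin{equation}\label{headline}
\cO\big(n+n^{2/p}L_p^{1/p}\Delta\,\epsilon^{-(p+1)/p}\big).
\end{equation}
For $p\ge3$, the same dependence on $n$, $\epsilon_1$ and $\epsilon_2$ can be had without knowing $L_p$. For $i=0,1,\dots$, run the method from $x_0$ as if $L_p=\Delta=2^i$, interrupt it at the bound of Theorem~\ref{upper}, and test any output with one evaluation. This succeeds at the latest when $2^i\ge\max[L_p,\Delta]$.

\subsection{A matching lower bound}

Write $\epsilon_2=\vartheta L_p^{1/p}\epsilon_1^{(p-1)/p}$, so that $\vartheta=1$ is the standard coupling. For $1\le\vartheta\le n^{1/p}$, the middle term of \eqref{omega} is the largest. For larger $\vartheta$, Theorem~\ref{upper} reduces to the first-order bound of \cite{DG}.

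The next result applies to every deterministic method that starts at $x_0=0$ and receives $f,\nabla f,\dots,\nabla^{p-1}f$ at each point it queries. Function values are allowed, and the output counts as a query.

\begin{theorem}\label{lower}
For each even $p\ge4$ there is $c_p>0$ with the following property. Let $n\ge2$ and $L_p,\Delta,\epsilon_1,\epsilon_2>0$ satisfy $1\le\vartheta\le n^{1/p}$ and
\begin{equation}\label{range}
\frac n{c_p}\le K_*\eqdef\Delta\,(nL_p)^{2/p}\epsilon_1^{-2/p}\epsilon_2^{-1}\le\frac{c_pn^2}{\log n}.
\end{equation}
Then, for any such method, there is $f:\R^n\to\R$ satisfying Assumptions~\ref{a1}--\ref{a3} for which none of the first $c_pK_*$ queries is $(\epsilon_1,\epsilon_2)$-critical.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

In this range, Theorems~\ref{upper} and \ref{lower} show that the deterministic complexity is $\Theta(K_*)$. Taking $\vartheta=1$, $K_*=n^{3/2}$ and $n\to\infty$ shows that \eqref{headline} cannot hold with any exponent smaller than $2/p$.

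\section{Conclusion and Perspectives}\label{s-concl}

The high-order PSB update supports the rates of exact tensor methods without restarts, function values or global bounds on the derivatives. For second-order points, a proximal term brings the cost of doing without $\nabla^pf$ down to a factor $n^{2/p}$, and this exponent is optimal for deterministic methods when $p\ge4$ is even.

The lower bound does not cover odd $p$, randomized methods, $\vartheta<1$, or accuracies beyond \eqref{range}. We also do not know whether secant updates alone can attain $n^{2/p}$, or whether Lemma~\ref{psbcond} has an analogue for the DFP update.

\appendix
\section{Proof of Theorem~\ref{lower}}\label{app}

The hard function has $J$ stages. Each stage hides an orthonormal basis in a form of degree $p$, and a query reveals only one vector of this basis. Negative curvature persists along the unrevealed vectors, and the direction leading to the next stage stays invisible until half of the basis is known. All stages reuse the same variables, which lets the bound exceed $n$. The use of a chain of hidden, nearly orthogonal directions follows \cite{CDHS}, and the smooth indicator of the current stage is adapted from \cite{ACD}.

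Apart from the data of Theorem~\ref{lower}, the notation of this appendix is local. All constants depend only on $p$.

\subsection{The construction}

For small $c_p$, \eqref{range} forces $n$ to be large. Let $m=\lfloor n/4\rfloor$, $d=2m$ and $R=\vartheta d^{1-1/p}$, so that $\sqrt d\le R\le2d$. The variables are $(t,y)\in\R^d\times\R^d$, and the remaining $n-2d$ coordinates are unused.

Fix an even $C^\infty$ function $\psi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\bar\psi=1-\psi$ and $\Psi(a)=\int_0^a\bar\psi(b)\psi(b/8)\,db$. Then $|\Psi|\le16$, $0\le\Psi'\le1$, $\Psi=0$ on $[-1,1]$, and $\Psi'(a)=1$ for $2\le|a|\le8$.

Let $1\le J\le m$, let $v_1,\dots,v_J\in\R^d$ be orthonormal, and let $U_1,\dots,U_J$ be orthogonal $d\times d$ matrices. Write $t_j=v_j^\top t$ and $t_0=9$. With constants $\eta\in(0,1]$ and $B,D\ge1$, to be chosen in this order, define
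\begin{align*}
\xi(t)&=\psi\Big(\frac{\|t\|}{D\sqrt J}\Big),&
\phi_j(t)&=\xi(t)\,\bar\psi(t_{j-1}/4)\,\psi\Big(2\sum_{i=j}^J\bar\psi(t_i/2)^2\Big),\\
\pi(y)&=\psi\Big(\frac{\|y\|}{2R}\Big),&
\zeta(w)&=\bar\psi\big(6\|(w_{m+1},\dots,w_d)\|/\sqrt m\big),\\
H(w)&=\sum_{i=1}^dw_i^p-3\|w\|^2,&
G(t)&=\tfrac12\|t\|^2-B\,\xi(t)\sum_{j=1}^J\Psi(t_j),
\end{align*}
as well as $N(t,y)=4\sum_{j=1}^Jt_j\,\phi_j(t)\,\zeta(U_jy)$ and
\begin{equation}\label{F}
F(t,y)=\|y\|^2+\|y\|^p+\pi(y)\Big[\sum_{j=1}^J\phi_j(t)H(U_jy)-\|y\|^p\Big]+\eta d\,\big(G(t)-N(t,y)\big).
\end{equation}

If $\phi_j(t)\ne0$, then $|t_{j-1}|>4$ and $|t_i|<4$ for all $i\ge j$. The open sets $\{\phi_j\ne0\}$ are therefore disjoint. To bound the derivatives of the sums involving the $\phi_j$, it is then enough, by continuity, to bound those of a single term.

The derivatives of $\phi_j$ and $t_j\phi_j$ up to order $p+1$ are bounded independently of $d$, $J$, $B$ and $D$. To see this, let $\Sigma=\sum_{i\ge j}\bar\psi(t_i/2)^2$. Its derivatives of order two or more are diagonal in the $v_i$, hence bounded, and $\|\nabla\Sigma\|\le\|\psi'\|_\infty\sqrt\Sigma$. On the support of $\phi_j$ we have $\Sigma\le1$ and $|t_j|\le4$. The other factors of $\phi_j$ have bounded derivatives, and the claim follows from the chain and product rules.

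Set $\alpha(t)=\sum_j\phi_j(t)\in[0,1]$. Since $\|\nabla^2\zeta\|=\cO(1/d)$ and $\nabla\zeta(0)=0$, we can fix $\eta$ so that
\begin{equation}\label{Nsmall}
\eta d\,\|\nabla^2_{yy}N(t,y)\|\le\alpha(t),\qquad \eta d\,\|\nabla_yN(t,y)\|\le\alpha(t)\|y\| .
\end{equation}

\begin{lemma}\label{nocrit}
The constants $B$ and $D$ can be chosen so that every point with
\begin{equation}\label{near}
\|\nabla_tF\|\le\eta d,\qquad\|\nabla_yF\|\le d^{1/p},\qquad\nabla^2_{yy}F\succeq-I
\end{equation}
satisfies $\|t\|<D\sqrt J$ and $|t_J|>8$.
\end{lemma}
\begin{proof}
Let $w=U_jy$ if some $\phi_j(t)\ne0$, and $w=y$ otherwise. We have $y^\top\nabla\pi(y)\le0$ and $\alpha H(w)\le\sum_iw_i^p\le\|y\|^p$. Differentiating \eqref{F} along $y$ and using \eqref{Nsmall} therefore gives
\[
d^{1/p}\|y\|\ge y^\top\nabla_yF\ge(2-7\alpha)\|y\|^2+p\alpha\sum_iw_i^p .
\]
If $\alpha\le1/7$, then $\|y\|\le d^{1/p}$ and $\sum_iw_i^p\le d$. Otherwise $p\sum_iw_i^p\le7\|y\|^2+7\sqrt d\,\|y\|$. As $\sum_iw_i^p\ge d(\|y\|/\sqrt d)^p$ and $p\ge4$, this forces $\|y\|<2\sqrt d$ and $\sum_iw_i^p\le11d$. In both cases $|H(w)|\le12d$ and $\pi=1$ near $y$.

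The bound on $\nabla_tF$ now gives $\|\nabla G(t)\|\le C_1$, with $C_1$ independent of $B$ and $D$. Also $\|\nabla(\xi\sum_j\Psi(t_j))\|\le C_2\sqrt J$, with $C_2$ independent of $B$ and $D$. Choose $B=C_1+9$ and $D=1+C_1+BC_2$. Then $\|t\|\le C_1+BC_2\sqrt J<D\sqrt J$. So $\xi=1$ near $t$, and $v_i^\top\nabla G(t)=t_i-B\Psi'(t_i)$. This would be less than $-C_1$ if $2\le|t_i|\le8$. Hence each $|t_i|$ is less than $2$ or greater than $8$.

Suppose that $|t_J|<2$, and let $j\ge1$ be the smallest index with $|t_i|<2$ for all $i\ge j$. Then $|t_{j-1}|>8$, so $\phi_j=1$ near $t$. By \eqref{near} and \eqref{Nsmall},
\[
-I\preceq\nabla^2_{yy}F\preceq U_j^\top{\rm diag}\big(p(p-1)w_i^{p-2}-4\big)U_j+I .
\]
Thus $w_i^{p-2}\ge2/(p(p-1))>3^{-(p-2)}$ for every $i$. So $|w_i|>1/3$ for every $i$, and $\zeta(w)=1$. It follows that
\[
v_j^\top\nabla_tF=\eta d\,\big(t_j-B\Psi'(t_j)-4\big)<-2\eta d,
\]
contradicting \eqref{near}.
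\end{proof}

\begin{lemma}\label{smooth}
There is $C_3\ge1$ such that $F(0,0)-\inf F\le C_3Jd$, and such that the $(p+1)$st derivative of $F$ with respect to the variables $(Rt,y)$ has norm at most $C_3/R$.
\end{lemma}
\begin{proof}
The first claim follows from $F(0,0)=0$, $H\ge-9d$, $G\ge-16BJ$ and $|N|\le16$.

Since $p$ is even, $\|y\|^2+\|y\|^p$ is a polynomial of degree $p$, and its $(p+1)$st derivative vanishes. The term of \eqref{F} containing $\pi$ is supported in $\|y\|\le4R$. It equals $R^p$ times a function of $(t,y/R)$ with bounded derivatives up to order $p+1$, and so contributes $\cO(1/R)$.

The $i$th derivative of $\xi$ is $\cO(J^{-i/2})$. The derivatives of $\sum_j\Psi(t_j)$ of order zero, one and higher are $\cO(J)$, $\cO(\sqrt J)$ and $\cO(1)$, respectively. Hence $\nabla^{p+1}G=\cO(1)$. The function $N$ has bounded derivatives in the variables $(t,y/\sqrt d)$. As $\sqrt d\le R\le2d$, the last term of \eqref{F} contributes $\cO(d^{1-(p+1)/2})=\cO(1/R)$.
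\end{proof}

\subsection{The resisting oracle}

\begin{lemma}\label{resist}
Suppose that $2Jm\exp(-m/(8D^2J))<1$. For any deterministic method that receives the derivatives of $F$ of orders $0$ to $p-1$, the $v_j$ and $U_j$ can be chosen so that none of its first $Jm$ queries satisfies \eqref{near}.
\end{lemma}
\begin{proof}
Divide the queries into $J$ consecutive stages of $m$ queries each. Call a query $(t,y)$ \emph{central} if $\|t\|\le2D\sqrt J$. Let $u_{j,1},\dots,u_{j,d}$ denote the rows of $U_j$.

At the $l$th query $(t,y)$ of stage $j$, choose a unit vector $u_{j,l}$ orthogonal to $u_{j,1},\dots,u_{j,l-1}$ such that $y\in{\rm span}(u_{j,1},\dots,u_{j,l})$. At the end of the stage, complete these $m$ vectors to an orthogonal matrix $U_j$. Then choose a unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ such that $|v_j^\top t|<1$ for all central queries made so far.

Such a $v_j$ exists. For $v$ uniform on the unit sphere of $\R^k$ and $\|e\|\le1$, the event $|v^\top e|\ge a$ has probability at most $2\exp(-ka^2/2)$ \cite[Lemma~2.2]{Ball}. We apply this in the orthogonal complement of $v_1,\dots,v_{j-1}$, where $k\ge m$, with $a=1/(2D\sqrt J)$. A union bound over at most $Jm$ queries leaves a positive probability of success.

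It remains to check that each answer depends only on the choices already made. Near a query that is not central, $\xi=0$ and $F$ involves no $v_i$ or $U_i$. Consider the $l$th query of stage $j$, and suppose that it is central. The later choices guarantee that $|t_i|<1$ for all $i\ge j$ and that $u_{j,i}^\top y=0$ for all $i>l$. On a neighbourhood of the query, therefore:
\begin{itemize}
\item $\Psi(t_i)$, $\bar\psi(t_i/2)$ and $\bar\psi(t_i/4)$ vanish for $i\ge j$. So $\phi_i=0$ for $i>j$, while $G$ and $\phi_1,\dots,\phi_j$ depend only on $v_1,\dots,v_{j-1}$.
\item $\zeta(U_jy)=0$, because $l\le m$. So $N$ depends only on the data of earlier stages.
\end{itemize}
The only terms of $F$ not yet determined there are $\pi(y)\phi_j(t)(u_{j,i}^\top y)^p$ with $i>l$. At the query, these vanish together with all their derivatives up to order $p-1$. The answers are thus well defined and agree with the final function.

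Finally, each of the $Jm$ queries is either not central or has $|t_J|<1$. By Lemma~\ref{nocrit}, none satisfies \eqref{near}.
\end{proof}

\subsection{Rescaling}

Set
\[
\rho=\frac{C_3}\eta\Big(\frac{\epsilon_1}{dL_p}\Big)^{1/p},\quad A=\frac{L_pR\rho^{p+1}}{C_3},\quad J=\Big\lfloor\frac\Delta{C_3dA}\Big\rfloor,\quad f(x',x'')=A\,F\Big(\frac{x'}{\rho R},\frac{x''}\rho\Big).
\]
The definitions of $R$ and $\vartheta$ give $\epsilon_2=L_pR\,(\epsilon_1/(dL_p))^{(p-1)/p}$. Hence $A$ is a constant multiple of $\epsilon_2(\epsilon_1/(dL_p))^{2/p}$, and $\Delta/(C_3dA)$ lies within constant factors of $K_*/n$. If $c_p$ is small enough, \eqref{range} then implies that $1\le J\le m$, that $Jm\ge c_pK_*$, and that the hypothesis of Lemma~\ref{resist} holds.

By Lemma~\ref{smooth}, $f$ satisfies Assumptions~\ref{a1}--\ref{a3}. At an $(\epsilon_1,\epsilon_2)$-critical point of $f$,
\begin{gather*}
\|\nabla_tF\|\le\frac{\rho R\epsilon_1}A=C_3\Big(\frac\eta{C_3}\Big)^pd\le\eta d,\qquad
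\|\nabla_yF\|\le\frac{\rho\epsilon_1}A\le\frac{\eta d}R\le d^{1/p},\\
-\lambda_{\min}(\nabla^2_{yy}F)\le\frac{\rho^2\epsilon_2}A=C_3\Big(\frac\eta{C_3}\Big)^{p-1}\le1 .
\end{gather*}
So \eqref{near} holds at every such point. With the choices of Lemma~\ref{resist}, none of the first $Jm\ge c_pK_*$ queries is $(\epsilon_1,\epsilon_2)$-critical. This proves Theorem~\ref{lower}. \qed

\end{document}
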